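# A short proof of the Hernández–Rubio semilocal convergence theorem for secant-like methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hernández and Rubio proved a semilocal convergence theorem for a family of secant-like methods in Banach spaces. It covers nondifferentiable operators whose divided differences vary according to a nondecreasing function $\omega$, under a smallness condition on the initial data. We give a short proof of the full theorem. The contraction principle places a solution near the first iterate, and one inequality shows that each later step reduces the error by a fixed factor. Under the original hypotheses, the proof gives a better error bound. It also allows the equation for the radius to be replaced by a weaker inequality.

*Keywords:* Secant-like methods; Nondifferentiable operator; Divided difference; Contraction principle

## 1. Introduction

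Let $X$ and $Y$ be Banach spaces, let $\Omega\subseteq X$ be convex, and consider the equation

$$H(x)=0,\qquad H:\Omega\to Y. \tag{1}$$

When $H$ has no derivative, Newton's method is unavailable, and some other linear operator must take the place of $H'(x_n)$. If $H=F+G$ with $F$ differentiable, one choice is

$$x_{n+1}=x_n-F'(x_n)^{-1}H(x_n), \tag{2}$$

which is analysed with scalar majorants in [9,10]. Another is a divided difference of $H$. Hernández and Rubio [6] studied the family

$$\begin{cases}x_{-1},x_0\in\Omega,\quad \lambda\in[0,1],\\ y_n=\lambda x_n+(1-\lambda)x_{n-1},\\ x_{n+1}=x_n-[y_n,x_n;H]^{-1}H(x_n),\end{cases} \tag{3}$$

which runs from the secant method at $\lambda=0$ to Newton's method, for smooth $H$, at $\lambda=1$. Their main result [6, Theorem 3.1] gives conditions under which (3) stays in a ball and converges to the only solution in that ball.

The proof in [6] follows the steps $x_{n+1}-x_n$. It bounds inverses, residuals and steps by recurrence, and sums the steps to keep the iterates in the ball. It then shows in turn that the sequence is Cauchy, that its limit solves (1), and that the solution is unique. The same plan is used for a two-step method in [5]. Majorizing sequences and centred conditions are applied to the secant method in [1], and further semilocal results for secant-like methods appear in [3,4].

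Here we find the solution $x^*$ first and then follow the errors $x_n-x^*$. The obstacle is that the usual error estimate, which compares $[y_n,x_n;H]$ with $[x_n,x^*;H]$, involves $\|x_n-x_{n-1}\|$ and so leads back to the recurrence for the steps. We avoid this by splitting the segment from $x_n$ to $x^*$ at the point $\lambda x_n+(1-\lambda)x^*$. The distance from this point to $y_n$ depends only on the previous error.

Several ingredients are known. Obtaining the solution as a fixed point of the modified Newton operator goes back to Kantorovich [8], and it is done for (2) in [9, Lemma 3]. Applying the contraction principle on a ball about the first iterate is also classical (see [2]). Estimating errors directly is the usual method in local convergence theory, where a solution is assumed to exist; a local result for (3) is given in [7]. Inequality (9) below and the bound on $H(x_1)$ occur in [6] and are proved again here. We have not seen the splitting, or the resulting proof, elsewhere, although we know [1,3,4,7] only from their abstracts.

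Section 2 contains the one lemma we need, and Section 3 proves the theorem. Section 4 compares the constants with those of [6] for a differentiable and a nondifferentiable equation.

## 2. Preliminaries

We write $\mathcal L(X,Y)$ for the bounded linear operators from $X$ to $Y$, and $\overline B(x,r)=\{u\in X:\|u-x\|\le r\}$. Only two standard facts are quoted.

- *Banach lemma.* If $E\in\mathcal L(X,X)$ and $\|I-E\|\le q<1$, then $E$ is invertible and $\|E^{-1}\|\le 1/(1-q)$.
- *Contraction principle.* A map of a nonempty closed subset of $X$ into itself with Lipschitz constant $q<1$ has a fixed point.

**Definition 2.1.** A first order divided difference of $H$ at two distinct points $x,y\in\Omega$ is an operator $[x,y;H]\in\mathcal L(X,Y)$ such that

$$[x,y;H](x-y)=H(x)-H(y). \tag{4}$$

Throughout, one such operator is fixed for each ordered pair of distinct points. The regularity condition of [6] is

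$$\big\|[x,y;H]-[v,w;H]\big\|\le\omega\big(\|x-v\|,\|y-w\|\big),\qquad x,y,v,w\in\Omega, \tag{5}$$

where $\omega:\mathbb R_+\times\mathbb R_+\to\mathbb R_+$ is continuous and nondecreasing in each variable. The value $\omega(0,0)$ may be positive.

Coincident points are treated as follows. Condition (5) includes the operators $[x,x;H]$ whenever they are given, as they must be for (3) to make sense when $\lambda=1$. If $\lambda<1$ and $n\ge1$, then $y_n=x_n$ forces $x_n=x_{n-1}$ and hence $H(x_n)=0$. We agree that the sequence stays constant once it reaches a solution. A term $[x,x;H](x-x)$ always means $0$.

**Lemma 2.2.** *Assume* (5). *If $x,y,w\in\Omega$ and $z$ lies on the segment from $x$ to $w$, then*

$$\big\|H(x)-H(w)-[y,x;H](x-w)\big\|\le\omega\big(\|y-z\|,\|x-w\|\big)\,\|x-w\|.$$

**Proof.** Put $L=[y,x;H]$. By (4),

$$H(x)-H(w)-L(x-w)=\big([z,x;H]-L\big)(x-z)+\big([z,w;H]-L\big)(z-w).$$

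By (5), both operators in parentheses have norm at most $\omega(\|y-z\|,\|x-w\|)$. Since $z$ is on the segment, $\|x-z\|+\|z-w\|=\|x-w\|$. $\square$

## 3. The semilocal convergence theorem

Write $L_n=[y_n,x_n;H]$. The assumptions of [6] are:

(I) $\|x_{-1}-x_0\|=\alpha$;

(II) $L_0$ is invertible and $\|L_0^{-1}\|\le\beta$;

(III) $\|L_0^{-1}H(x_0)\|\le\eta$;

(IV) the divided differences satisfy (5).

**Theorem 3.1.** *Assume* (I)–(IV) *and put*

$$m=\max\big\{\beta\omega((1-\lambda)\alpha,\eta),\ \beta\omega((1-\lambda)\eta,\eta)\big\}.$$

*Let $R>0$ be such that $B:=\overline B(x_0,R)\subseteq\Omega$ and*

$$q:=\beta\omega\big(R+(1-\lambda)\alpha,R\big)<1,\qquad M:=\frac{m}{1-q}<1.$$

*Suppose that*

$$R(1-M)=\eta \tag{6}$$

*or, more generally, that*

$$(1+M+M^2)\,\eta\le R. \tag{7}$$

*Then* (1) *has exactly one solution $x^*$ in $B$, and the sequence* (3) *is well defined, stays in $B$ and converges to $x^*$. Moreover,*

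$$\|x_n-x^*\|\le M^n\eta,\qquad n\ge1. \tag{8}$$

Equation (6) says that $R$ solves Eq. (10) of [6]. It implies (7), because then $(1+M+M^2)\eta=(1-M^3)R$. Thus [6, Theorem 3.1] is the case in which $R$ is the least positive solution of that equation.

**Proof.** Let $T(x)=x-L_0^{-1}H(x)$. Its fixed points are the solutions of (1). Since $\|y_0-x_0\|=(1-\lambda)\alpha$, we have, for $x,y\in B$,

$$\big\|I-L_0^{-1}[x,y;H]\big\|\le\beta\omega\big(\|x-y_0\|,\|y-x_0\|\big)\le q. \tag{9}$$

By (4) and the Banach lemma, respectively, it follows that

$$\|T(x)-T(y)\|\le q\|x-y\|,\qquad \big\|[x,y;H]^{-1}\big\|\le\frac{\beta}{1-q}. \tag{10}$$

*The solution.* By (III), $\|x_1-x_0\|\le\eta$, so (7) gives $D:=\overline B(x_1,M\eta)\subseteq B$. As $H(x_0)=L_0(x_0-x_1)$, Lemma 2.2 with $x=z=x_0$, $y=y_0$ and $w=x_1$ gives $\beta\|H(x_1)\|\le m\eta$. Hence, for $x\in D$,

$$\|T(x)-x_1\|\le\|T(x)-T(x_1)\|+\|L_0^{-1}H(x_1)\|\le qM\eta+m\eta=M\eta.$$

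So $T$ maps $D$ into itself and has a fixed point $x^*\in D$. It has no other fixed point in $B$, by (10).

*The iterates.* Put $e_n=\|x_n-x^*\|$. We show by induction that $x_n\in B$ and $e_n\le M^n\eta$. For $n=1$ this holds because $x^*\in D\subseteq B$. Suppose it holds for the indices $1,\dots,n$. We may assume $x_n\ne x^*$. Since $y_n\in B$ by convexity, $L_n$ is invertible and

$$x_{n+1}-x^*=-L_n^{-1}\big(H(x_n)-H(x^*)-L_n(x_n-x^*)\big).$$

Take $z=x_1$ if $n=1$, and $z=\lambda x_n+(1-\lambda)x^*$ if $n\ge2$. Then $z$ is on the segment from $x_n$ to $x^*$. The distance $\|y_n-z\|$ equals $(1-\lambda)\|x_0-x_1\|$ in the first case and $(1-\lambda)e_{n-1}$ in the second, so it is at most $(1-\lambda)\eta$. Since also $e_n\le\eta$, Lemma 2.2 and (10) give

$$e_{n+1}\le\frac{\beta\,\omega((1-\lambda)\eta,\eta)}{1-q}\,e_n\le Me_n\le M^{n+1}\eta.$$

Finally, $x_{n+1}\in B$, because

$$\|x_{n+1}-x_0\|\le e_{n+1}+e_1+\|x_1-x_0\|\le(M^2+M+1)\eta\le R.$$

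This proves (8), and so $x_n\to x^*$. $\square$

**Remark.** The contraction principle is applied only to the fixed map $T$, and everything about the sequence (3) is proved above. The argument needs no recurrence for steps or residuals, no summation, no Cauchy estimate for (3) and no passage to the limit in $H$. Existence and uniqueness come from the same Lipschitz bound.

The proof does not use the continuity of $\omega$, the minimality of $R$ or a decomposition $H=F+G$. The bound (8) improves the estimate $M^n\eta/(1-M)$ that follows from the proof in [6].

## 4. Applications

The two examples below show what is gained from (7) and (8). Neither is needed for the proof.

### 4.1. Example 1

Let $\Omega$ be open and let $H'$ be Lipschitz continuous with constant $K$. Take $\lambda=1$ and

$$[x,y;H]=\int_0^1H'\big(y+t(x-y)\big)\,dt,$$

so that (5) holds with $\omega(u,v)=K(u+v)/2$. Assume (II) and (III) with $\eta>0$, and put $h=K\beta\eta$ and $\rho=R/\eta$. Then $m=h/2$ and $q=h\rho$, and (6) becomes

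$$h\rho^2-(1+h/2)\rho+1=0.$$

The condition $M<1$ forces $h<2$. In that range, a real root exists only if $h\le6-4\sqrt2=0.343\ldots$

On the other hand, if $h\le4/11=0.363\ldots$ and $R=7\eta/4$, then $q\le7/11$ and $M\le1/2$, so (7) holds. Theorem 3.1 then applies, provided that $\overline B(x_0,7\eta/4)\subseteq\Omega$. Its hypotheses are therefore strictly weaker than those of [6, Theorem 3.1]. In this smooth case, Kantorovich's condition $h\le1/2$ [8] is weaker than both.

### 4.2. Example 2

Let $\Omega=\mathbb R^N$ with the maximum norm, and consider

$$H(x)=x+A|x|-b,$$

where $|x|$ is taken componentwise and the matrix $A$ has operator norm $\gamma\in(0,1/5)$. Take $[x,y;H]=I+A\Delta(x,y)$, where $\Delta(x,y)$ is diagonal with entries $(|x_i|-|y_i|)/(x_i-y_i)$, read as $0$ when $x_i=y_i$.

Since $\|\Delta(x,y)\|\le1$, we may take $\omega\equiv2\gamma$ and $\beta=1/(1-\gamma)$, for every $\lambda\in[0,1]$ and all starting points. Then

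$$q=m=\frac{2\gamma}{1-\gamma},\qquad M=\frac{2\gamma}{1-3\gamma}<1.$$

Let $\eta>0$ satisfy (III). Equation (6) gives $R/\eta=(1-3\gamma)/(1-5\gamma)$, which is unbounded as $\gamma\to1/5$. Condition (7) places the solution and all the iterates $x_n$, $n\ge0$, within $3\eta$ of $x_0$ throughout this range of $\gamma$.

## References

[1] I.K. Argyros, New sufficient convergence conditions for the secant method, Czechoslovak Math. J. 55 (2005) 175–187.

[2] L. Collatz, Functional Analysis and Numerical Mathematics, Academic Press, New York, 1966.

[3] J.A. Ezquerro, M. Grau-Sánchez, M.A. Hernández, M. Noguera, Semilocal convergence of secant-like methods for differentiable and nondifferentiable operator equations, J. Math. Anal. Appl. 398 (2013) 100–112.

[4] J.A. Ezquerro, M.A. Hernández-Verón, A.I. Velasco, An analysis of the semilocal convergence for secant-like methods, Appl. Math. Comput. 266 (2015) 883–892.

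[5] N. Gupta, J.P. Jaiswal, On extending the applicability of two-step secant method for non-differentiable operators, arXiv:1905.01981 (2019).

[6] M.A. Hernández, M.J. Rubio, A uniparametric family of iterative processes for solving nondifferentiable equations, J. Math. Anal. Appl. 275 (2002) 821–834.

[7] M.A. Hernández-Verón, M.J. Rubio, On the ball of convergence of secant-like methods for non-differentiable operators, Appl. Math. Comput. 273 (2016) 506–512.

[8] L.V. Kantorovich, G.P. Akilov, Functional Analysis, 2nd ed., Pergamon, Oxford, 1982.

[9] A.N. Tanyhina, The generalized Newton–Kantorovich method for equations with nondifferentiable operators, arXiv:1201.2390 (2012).

[10] P.P. Zabrejko, D.F. Nguen, The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates, Numer. Funct. Anal. Optim. 9 (1987) 671–684.
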